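# Retrofit Control: A Short Proof by Input Elimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the retrofit control theorem of Ishizaki, Sadamoto, Imura, Sandberg and Johansson. The theorem concerns a stable linear network in which one subsystem has an exactly known model and a measured interconnection input. It states that any gain stabilizing the isolated subsystem can be attached through an output rectifier without destabilizing the network. Moreover, if the rectifier starts at rest, the $\mathcal L_2$-norm of the response to a state deflection in that subsystem is at most a gain-independent multiple of the worst-case norm for the isolated loop. The original proof analyzes an expanded realization and transfers the conclusions back. The present proof works on the given network: one subtraction shows that the control input decays, and eliminating that input between two equations gives the bound with the original constants. The same two steps prove the companion theorem, in which the subsystem state is measured instead of the interconnection input, and the control and interconnection input ranges intersect only at zero.

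## 1 Introduction

Large networks, such as power grids, are usually upgraded one part at a time by operators who have a model of their own part only. A controller that stabilizes such a part in isolation may destabilize the network. Retrofit control (Ishizaki et al., 2018) prevents this by placing an *output rectifier* in front of the local controller. The main theorem of that paper, Theorem 2.1, guarantees stability and an $\mathcal L_2$ bound for a stable linear network with a measured interconnection signal. Its Theorem 3.1 treats the case where the local state is measured instead.

We know of two routes to these results. The original one, which builds on Sadamoto et al. (2014, 2016), is *hierarchical state-space expansion*. The network is embedded in a larger cascade, the initial state is split between the two stages, the cascade is analyzed, and a coordinate transformation identifies it with the actual closed loop. The companion theorem requires a second, parameterized expansion and an oblique coordinate transformation.

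The later route is the Youla parameterization. Ishizaki et al. (2019a,b) use it to characterize retrofit controllers and to compute the closed-loop transfer matrix, first for stable subsystems and then, by additional arguments, for unstable ones. Sasahara et al. (2019, Theorem 2) deduce the stability of output-rectifying controllers in a few lines, from a characterization proved with doubly coprime factorizations. These works establish more than the theorem considered here, and they need correspondingly more machinery.

The present paper proves both theorems, with their original constants, in two steps.

1. The difference between the subsystem state and the rectifier state obeys the isolated closed-loop equation. The control input is therefore a decaying signal applied to a stable network.
2. This difference and the network state are driven by the same input. Eliminating the input expresses the network state in terms of the difference.

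No lemma is needed, the state of the network is never transformed, and stable and unstable subsystems are treated together.

The ingredients have earlier sources. The controllers and the theorems are due to Ishizaki et al. (2018), and the difference in Step 1 is their upstream state. That the control input ignores the interconnection signal is the defining property of output-rectifying controllers in Sasahara et al. (2019, Definition 2). Subtracting a model from a plant to obtain an autonomous error goes back to Luenberger (1964), and using a model to open a feedback loop is the idea of internal model control (Garcia and Morari, 1982). Step 2 is a form of the resolvent identity. Only the way these ingredients are combined is claimed here.

The original argument is itself elementary, so the gain is one of economy. That argument can be shortened by starting from its final coordinate transformation. Even then, one must derive the downstream state equation, recognize the network matrix in it, and transform the initial and final states. Below, stability uses the network equation exactly as given, and the bound takes one further line of algebra.

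Section 2 states and proves the main theorem and comments on its extensions. Section 3 does the same for the companion theorem. Section 4 works out an example, and Section 5 concludes.

**Notation.** Vector norms are Euclidean. A matrix is *stable* if its eigenvalues have negative real parts. A linear closed loop is *internally stable* if its state matrix is stable or, equivalently, if all its trajectories tend to zero. The Laplace transforms of $x$, $x_i$, $r$ and $u_1$ are written $X$, $X_i$, $R$ and $U$. Two textbook facts are used (see, e.g., Zhou et al., 1996).

- **(F1)** If $A$ is stable and $w$ decays exponentially, then so does every solution of $\dot x=Ax+w$. This follows from the variation-of-constants formula.
- **(F2)** If $M$ is a stable proper transfer matrix and $r\in\mathcal L_2$, then the signal with transform $MR$ has $\mathcal L_2$-norm at most $\|M\|_{\mathcal H_\infty}\|r\|_{\mathcal L_2}$. This follows from Plancherel's theorem.

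## 2 Retrofit Control with Interconnection Signal Measurement

### 2.1 Problem Formulation

The network consists of a subsystem of interest $\Sigma_1$ and an environment $\Sigma_2$:

$$
\begin{aligned}
\Sigma_1:&\quad \dot x_1=A_1x_1+L_1\gamma_2+B_1u_1, & y_1&=C_1x_1,\\
\Sigma_2:&\quad \dot x_2=A_2x_2+L_2\Gamma_1x_1, & \gamma_2&=\Gamma_2x_2,
\end{aligned}
\tag{1}
$$

where $x_i\in\mathbb R^{n_i}$. With $x$ denoting the stack of $x_1$ and $x_2$, this reads

$$
\dot x=Ax+E_1B_1u_1,\qquad
A:=\begin{bmatrix}A_1&L_1\Gamma_2\\ L_2\Gamma_1&A_2\end{bmatrix},\quad
E_1:=\begin{bmatrix}I\\0\end{bmatrix},\quad
E_2:=\begin{bmatrix}0\\I\end{bmatrix}.
\tag{2}
$$

**Assumption 2.1.**

- **(i)** The matrix $A$ is stable.
- **(ii)** The designer knows $A_1,B_1,C_1,L_1$, but not the matrices of $\Sigma_2$.
- **(iii)** The controller measures $y_1$ and $\gamma_2$.

Neither $A_1$ nor $A_2$ has to be stable. Performance is measured by the response to a local deflection,

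$$
x(0)=E_1\delta_0,\qquad \delta_0\in\mathcal B:=\{\delta\in\mathbb R^{n_1}:\|\delta\|\le1\}.
\tag{3}
$$

**Problem 2.1.** Under Assumption 2.1, find a controller that preserves internal stability for every $\Sigma_2$ satisfying (i), and bound $\|x_1\|_{\mathcal L_2}$ and $\|x_2\|_{\mathcal L_2}$ under (3) in terms of a local design specification.

### 2.2 Solution via Input Elimination

The local specification asks for a gain $K_1$ such that

$$
F:=A_1+B_1K_1C_1\ \text{ is stable},\qquad
\|e^{Ft}\delta_0\|_{\mathcal L_2}\le\epsilon_1\quad\forall\delta_0\in\mathcal B.
\tag{4}
$$

The retrofit controller built from this gain is

$$
\Pi_1:\quad \dot{\hat x}_1=A_1\hat x_1+L_1\gamma_2,\qquad u_1=K_1(y_1-C_1\hat x_1),
\tag{5}
$$

where $\hat x_1$ is the state of the output rectifier. The constants in the bound are

$$
\alpha_1:=\|I+G_1\|_{\mathcal H_\infty},\qquad
\alpha_2:=\|G_2\|_{\mathcal H_\infty},\qquad
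G_i(s):=E_i^{\sf T}(sI-A)^{-1}E_2L_2\Gamma_1 .
\tag{6}
$$

They do not involve $K_1$.

**Theorem 2.1** (Ishizaki et al., 2018, Theorem 2.1). *Let $A$ be stable and let $K_1$ satisfy (4). Then the closed loop of (1) and (5) is internally stable. Under (3) and $\hat x_1(0)=0$,*

$$
\|x_1\|_{\mathcal L_2}\le\alpha_1\epsilon_1,\qquad
\|x_2\|_{\mathcal L_2}\le\alpha_2\epsilon_1,\qquad\forall\delta_0\in\mathcal B.
$$

**Proof.** Put $r:=x_1-\hat x_1$. Then $u_1=K_1C_1r$, and subtracting (5) from (1) cancels $\gamma_2$:

$$
\dot r=A_1r+B_1u_1=Fr.
\tag{7}
$$

So $r$ and $u_1$ decay exponentially from any initial state. By (2) and (F1) so does $x$, and hence so does $\hat x_1=x_1-r$. This proves internal stability.

Now let $x(0)=E_1\delta_0$ and $r(0)=\delta_0$. The Laplace transform of (2), that of (7), and the first block column of $A$ give, in this order,

$$
(sI-A)X=E_1(\delta_0+B_1U)=E_1(sI-A_1)R=\bigl\{(sI-A)E_1+E_2L_2\Gamma_1\bigr\}R.
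\tag{8}
$$

Multiplying by $(sI-A)^{-1}$ yields $X_1=(I+G_1)R$ and $X_2=G_2R$. Since $\|r\|_{\mathcal L_2}\le\epsilon_1$ by (4), the bounds follow from (F2). $\square$

The proof shows why the constants are independent of the gain. The deflection and the control act on both the network and the isolated model only through the sum $\delta_0+B_1U$. Once this sum is eliminated, no trace of the controller remains in the relation between $X$ and $R$. The last equality in (8) takes the place of the downstream dynamics of the original proof.

### 2.3 Several Remarks

Ishizaki et al. (2018) accompany the theorem with four extensions. None is needed above, but each follows from the same steps.

#### 2.3.1 Arbitrary Initial Conditions

For a general initial state, the right-hand side of (8) gains the constant term

$$
z_0:=x(0)-E_1r(0)=E_1\hat x_1(0)+E_2x_2(0).
$$

Therefore

$$
\|x_i\|_{\mathcal L_2}\le\alpha_i\epsilon_1\|x_1(0)-\hat x_1(0)\|+\|E_i^{\sf T}e^{At}z_0\|_{\mathcal L_2},\qquad i\in\{1,2\}.
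$$

This contains the estimates in Lemma 2.2 and Section 2.3.2 of that paper.

#### 2.3.2 Several Retrofit Controllers

Suppose that several subsystems of a stable linear network each carry a controller of the form (5), with a gain that stabilizes the isolated model. The subtraction (7) takes place inside one subsystem and cancels its interconnection input, whatever that input is. Thus every control input decays exponentially. By (F1) the network state does too, and then so does every rectifier state.

#### 2.3.3 Dynamical Local Controllers

Replace $K_1$ by a linear dynamical controller with state $\eta$ that internally stabilizes $(A_1,B_1,C_1)$. Its input is $C_1r$, so the pair $(r,\eta)$ obeys the isolated closed-loop equations and decays exponentially. Stability follows as before. Identity (8) uses only the first equality in (7), so the bounds also hold whenever the isolated loop achieves $\|r\|_{\mathcal L_2}\le\epsilon_1$.

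#### 2.3.4 Nonlinear Environments

Replace $\Sigma_2$ by $\dot x_2=f_2(x_2,x_1)$, $\gamma_2=h_2(x_2,x_1)$, where $f_2$ and $h_2$ are locally Lipschitz and vanish at the origin. Assume that the network is input-to-state stable with respect to $u_1$ (Sontag, 1989). That is, for some $\sigma\in\mathcal{KL}$ and $\rho\in\mathcal K$,

$$
\|x(t)\|\le\sigma\bigl(\|x(t_0)\|,t-t_0\bigr)+\rho\Bigl(\sup_{t_0\le\tau\le t}\|u_1(\tau)\|\Bigr),\qquad t\ge t_0\ge0.
$$

Equation (7) is unchanged, so $\|u_1(t)\|\le ce^{-\lambda t}\|r(0)\|$ for some $c,\lambda>0$ when $F$ is stable. Taking $t_0=0$ gives global existence, boundedness and Lyapunov stability. Taking $t_0=t/2$ then gives $x(t)\to0$, and hence $\hat x_1=x_1-r\to0$. The closed loop is thus globally asymptotically stable. No $\mathcal L_2$ bound is asserted in this case.

## 3 Retrofit Control without Interconnection Signal Measurement

### 3.1 Problem Formulation

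**Assumption 3.1.** Items (i) and (ii) of Assumption 2.1 hold. The controller measures $x_1$, but not $\gamma_2$.

**Problem 3.1.** Solve Problem 2.1 with Assumption 3.1 in place of Assumption 2.1.

### 3.2 Solution

Take $P\in\mathbb R^{n_1\times\hat n_1}$ with a left inverse $P^\dagger$, and put $N:=I-PP^\dagger$. We require

$$
NB_1=0,\qquad P^\dagger L_1=0,
\tag{9}
$$

that is, $\operatorname{im}B_1\subseteq\operatorname{im}P$ and $\operatorname{im}L_1\subseteq\ker P^\dagger$.

Such a pair exists exactly when $\operatorname{im}B_1\cap\operatorname{im}L_1=\{0\}$. Indeed, under (9), a vector $v$ in both images satisfies $v=PP^\dagger v=0$. Conversely, two subspaces that meet only at zero can be enlarged to complementary subspaces $\mathcal V\supseteq\operatorname{im}B_1$ and $\mathcal W\supseteq\operatorname{im}L_1$. Let the columns of $P$ be a basis of $\mathcal V$, and let $P^\dagger$ return the coordinates of the projection onto $\mathcal V$ along $\mathcal W$.

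With $\hat A_1:=P^\dagger A_1P$ and $\hat B_1:=P^\dagger B_1$, the local specification is

$$
\hat F:=\hat A_1+\hat B_1\hat K_1\ \text{ is stable},\qquad
\|e^{\hat Ft}P^\dagger\delta_0\|_{\mathcal L_2}\le\epsilon_1\quad\forall\delta_0\in\mathcal B,
\tag{10}
$$

and the retrofit controller is

$$
\Pi_1':\quad \dot{\hat x}_1=\hat A_1\hat x_1+P^\dagger A_1Nx_1,\qquad
u_1=\hat K_1(P^\dagger x_1-\hat x_1).
\tag{11}
$$

The bound is stated with the following quantities, none of which involves $\hat K_1$:

$$
\begin{gathered}
D:=E_1NA_1+E_2L_2\Gamma_1,\qquad G_i'(s):=E_i^{\sf T}(sI-A)^{-1}D,\\
\alpha_1':=\|(I+G_1')P\|_{\mathcal H_\infty},\qquad
\alpha_2':=\|G_2'P\|_{\mathcal H_\infty},\qquad
\beta_i(v):=\|E_i^{\sf T}e^{At}E_1v\|_{\mathcal L_2}.
\end{gathered}
$$

**Theorem 3.1** (Ishizaki et al., 2018, Theorem 3.1). *Let $A$ be stable, let $P$ and $P^\dagger$ satisfy (9), and let $\hat K_1$ satisfy (10). Then the closed loop of (1) and (11) is internally stable. Under (3) and $\hat x_1(0)=0$,*

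$$
\|x_i\|_{\mathcal L_2}\le\alpha_i'\epsilon_1+\beta_i(N\delta_0),\qquad\forall\delta_0\in\mathcal B,\quad i\in\{1,2\}.
$$

**Proof.** Put $r:=P^\dagger x_1-\hat x_1$, so that $u_1=\hat K_1r$. Since $P^\dagger L_1=0$ and $P^\dagger A_1(I-N)=\hat A_1P^\dagger$, subtraction gives

$$
\dot r=\hat A_1r+\hat B_1u_1=\hat Fr.
\tag{12}
$$

So $r$ and $u_1$ decay exponentially from any initial state. By (2) and (F1) so does $x$, and hence so does $\hat x_1=P^\dagger x_1-r$. This proves internal stability.

Now let $x(0)=E_1\delta_0$ and $r(0)=P^\dagger\delta_0$. Then (12) gives $(sI-\hat A_1)R=P^\dagger(\delta_0+B_1U)$. Using $I=PP^\dagger+N$ and $NB_1=0$, and then $AE_1P=E_1P\hat A_1+DP$, we obtain

$$
\begin{aligned}
(sI-A)X&=E_1(\delta_0+B_1U)\\
&=E_1P(sI-\hat A_1)R+E_1N\delta_0\\
&=\bigl\{(sI-A)E_1+D\bigr\}PR+E_1N\delta_0 .
\end{aligned}
$$

Thus $X_1$ and $X_2$ equal $(I+G_1')PR$ and $G_2'PR$, respectively, plus the transform of $E_i^{\sf T}e^{At}E_1N\delta_0$. Since $\|r\|_{\mathcal L_2}\le\epsilon_1$ by (10), the bounds follow from (F2) and the triangle inequality. $\square$

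The two conditions in (9) play separate roles in this proof. The condition $P^\dagger L_1=0$ gives (12), and with it stability. The condition $NB_1=0$ is used only for the bound, whereas the original proof needs it to set up the expansion. Its absence from the stability argument agrees with the transfer-matrix statement for stable subsystems in Sasahara et al. (2019, Proposition 3(b)).

## 4 Example

The following scalar example illustrates (8) for an unstable subsystem. Take

$$
A_1=B_1=C_1=L_1=\Gamma_1=\Gamma_2=1,\qquad L_2=-4,\qquad A_2=-3.
$$

Then $\det(sI-A)=(s+1)^2$, so the network is stable, and

$$
1+G_1(s)=\frac{(s+3)(s-1)}{(s+1)^2},\qquad
G_2(s)=\frac{-4(s-1)}{(s+1)^2}.
$$

Hence $\alpha_1=3$ and $\alpha_2=4$.

Choose $K_1=-1-k$ with $k>0$, and let $\delta_0=1$. Then $R=1/(s+k)$, and (4) holds with $\epsilon_1=(2k)^{-1/2}$. From $X_1=(1+G_1)R$, $X_2=G_2R$ and Plancherel's theorem,

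$$
\|x_1\|_{\mathcal L_2}=\sqrt{\frac{k+9}{k+1}}\;\epsilon_1,\qquad
\|x_2\|_{\mathcal L_2}=\frac{4}{\sqrt{k+1}}\;\epsilon_1 .
$$

The two ratios to $\epsilon_1$ tend to $3$ and $4$ as $k\to0$. For this network, therefore, no smaller gain-independent constants are possible in Theorem 2.1.

## 5 Concluding Remarks

Both retrofit control theorems for stable linear networks follow, with their original constants, from one subtraction and one elimination of the input. The subtraction alone accounts for stability, including the cases of several controllers and of a nonlinear network that is input-to-state stable.

Like the original proof, the argument needs an exact local model. With a modeling error, the network state reenters (7) and the control input is no longer autonomous, so a further condition, such as a small-gain bound, would be required. The characterization of *all* retrofit controllers is also outside the scope of this argument, and for it we refer to Ishizaki et al. (2019b) and Sasahara et al. (2019).
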